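# The Optimal Exponent in the Smoothed Complexity of Nonconvex Local Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cubic regularization has a slow global rate and a fast local rate that begins at an unspecified iteration. We determine how long it takes to reach the fast phase when the linear term of the objective carries Gaussian noise of standard deviation $\sigma$. Suppose that the Hessian is $L$-Lipschitz, and that small linear perturbations of the objective have initial gap at most $\Delta$ and initial level sets of radius at most $R$, where $\sigma R\le\Delta\le LR^3$. Put $N=\Delta L^2R^3/\sigma^3$. Our main result is that every randomized algorithm, even with derivatives of all orders, needs $N/\mathrm{polylog}(N)$ queries to find a crude approximate local minimizer, already in dimension $O(\log^2N)$. Conversely, given these parameters, adaptive cubic regularization with a random momentum term reaches the region of quadratic convergence of a nondegenerate local minimizer in $O(d^3N)$ iterations in dimension $d$, with any fixed success probability below one. Thus $3$ is the optimal exponent of $1/\sigma$ among bounds polynomial in $d$. For Hölder smoothness of order $q>2$ and an oracle of order $\lceil q\rceil-1$, the optimal exponent is $q/(q-2)$. If only the gradient is Lipschitz, no polynomial bound exists.

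## 1 Introduction

Consider the problem of computing a local solution of

$$\min_{x\in\mathbb R^d}F(x),$$

where $F$ is smooth and nonconvex. The cubic regularization method (CR) of Nesterov and Polyak [14] takes the steps

$$s_k\in\arg\min_s\ \nabla F(x_k)^\top s+\tfrac12s^\top\nabla^2F(x_k)s+\tfrac M6\|s\|^3,\qquad x_{k+1}=x_k+s_k .$$

Cartis, Gould and Toint [7] choose $M$ adaptively (ARC), Wang et al. [18] add momentum, and Gao and Ng [10] combine the two (ARCm). Gao and Ng prove a global rate $O(T^{-1/3})$ for second-order criticality. They also prove local rates under the Kurdyka–Łojasiewicz property, which hold after a sufficiently large index $j_0$. The cost of an accurate solution depends on this index. We ask how small it can be made, by momentum or by any other means.

Under a quantitative strict saddle assumption, the start of the fast phase can be bounded [11, 15]. Without structure, the worst-case cost is a power of the inverse accuracy [6, 8]. We take the intermediate view of smoothed analysis, due to Spielman and Teng [16]. An adversary chooses $f$, and the algorithm receives

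$$F=f_\xi,\qquad f_\zeta(x):=f(x)+\zeta^\top x,\qquad \xi\sim\mathcal N(0,\sigma^2I).$$

By Sard's theorem, all critical points of $F$ are almost surely nondegenerate, but this gives no iteration bound.

The initial point is $0$, and all norms are Euclidean or operator norms. Let $q\ge2$ be real and $p=\lceil q\rceil-1$. The case $q=3$ is that of a Lipschitz Hessian.

**Assumption 1.** For positive numbers $L,\Delta,R,G$:

1. $\|\nabla^pf(x)-\nabla^pf(y)\|\le L\|x-y\|^{q-p}$ for all $x,y$.
2. Whenever $\|\zeta\|\le G$, we have $\inf f_\zeta\ge f(0)-\Delta$, and the level set $\{f_\zeta\le f(0)\}$ lies in $\{\|x\|\le R\}$.

For $0<\varepsilon\le\sigma$, call $x$ *$\varepsilon$-critical* if

$$\|\nabla F(x)\|\le\varepsilon\quad\text{and}\quad\lambda_{\min}(\nabla^2F(x))\ge-\varepsilon/R .$$

For $q>2$ we work in the range

$$\sigma R\le\Delta\le LR^q,\qquad\text{and put}\qquad N=\Delta\,L^{\frac2{q-2}}\,(R/\sigma)^{\frac q{q-2}}\ \ge 1. \tag{1}$$

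The contributions and the plan of the paper are as follows.

- For $q=3$, ARCm with a random momentum term in its model reaches the region of quadratic convergence in $O(d^3N)$ iterations, with any fixed success probability below one (Theorem 1).
- Our main result is a lower bound of $N/\mathrm{polylog}(N)$ queries for all randomized algorithms and every $q>2$, in dimension $O(\log^2N)$ (Theorem 2). It holds already for $\varepsilon=\sigma$. In this dimension, Theorem 1 is optimal in $L,\Delta,R$ and $\sigma$ simultaneously, up to powers of $\log N$.
- For $q=2$, one needs $2^{\Omega(\sqrt d)}$ queries at a noise level that is inverse polynomial in $d$ (Corollary 1).
- For every $q>2$, a method of order $p$ attains the lower bound up to logarithms and a polynomial in $d$ (Theorem 3). For $q>3$ this is a statement about oracle calls only.

The closest work on smoothed complexity is by Cortild and Cartis [9]. They use random quadratic perturbations and analyze gradient descent and CR on structured classes, such as convex and radially monotone functions. Assumption 1 imposes no such structure.

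Existing lower bounds do not determine the exponent in our model. The examples of [8] concern particular methods. The bounds of Carmon et al. [6] for gradients and of Arjevani et al. [2] for curvature use at least as many dimensions as queries, so they do not constrain a bound that contains a polynomial in $d$. The low-dimensional bounds of Vavasis [17] and of Hollender and Zampetakis [12] concern first-order stationarity of unperturbed functions. We construct a low-dimensional function that has negative curvature outside one hidden set. A linear perturbation cannot remove this curvature.

Our construction uses three classical ideas: hidden paths [1], recursive doubling [13], and the argument that a chain is revealed one link per query [6]. The upper bounds are related to random homotopies for polynomial systems [5] and to isolation arguments [3].

## 2 The Proposed Algorithm

In this section $q=3$. Algorithm 1 runs ARCm on a sequence of slowly varying objectives that ends at the input $F$.

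> **Algorithm 1: ARCm with random momentum in the model**
>
> **Input:** $x_0=0$, $M=M_0\ge M_{\min}>0$, $\gamma_1>1$, $\eta_1\in(0,1)$, $\rho,\tau>0$, $T\in\mathbb N$.
>
> 1. Draw $K$ uniformly from $\{0,\dots,T-1\}$ and $z_0,z_1,\dots$ uniformly from $[-1,1]^d$, all independently. Set $w_{-1}=0$ and
> $$w_k=\beta_kw_{k-1}+\rho z_k,\qquad \beta_k=\mathbf 1\{\|w_{k-1}\|\le\tau\}.$$
> 2. For $k=0,\dots,K-1$, with $F_k(x)=F(x)+(w_k-w_K)^\top x$:
>    - Compute the CR step $s_k$ for $F_k$ at $x_k$. While the actual decrease is less than $\eta_1$ times the model decrease, replace $M$ by $\gamma_1M$ and recompute $s_k$.
>    - Choose $x_{k+1}$ with $F_k(x_{k+1})\le\min\{F_k(x_k+s_k),F_k(0)\}$.
>    - Replace $M$ by $\max\{M_{\min},M/\gamma_1\}$.
> 3. Run Newton's method on $F$ from $x_K$.

The point $x_{k+1}$ may be selected by any fixed measurable rule that uses only $F_0,\dots,F_k$ and the earlier iterates. For example, one may compare $0$ with the momentum step of [10].

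Fix a failure probability $\delta\in(0,1)$. For the upper bounds we set

$$\ell=\sqrt{2\log(4/\delta)},\qquad \tau=\frac{\sigma}{4\ell},\qquad\text{and assume}\qquad G\ge\sigma(\sqrt d+2\ell). \tag{2}$$

We will always have $\rho\sqrt d\le\tau$, so that $\|w_k\|\le2\tau$.

### 2.1 Global Convergence

The *free run from $\zeta$* performs $T$ iterations of Step 2 on the objectives $F_k=f_{\zeta+w_k}$, where $\zeta$ is fixed. In a free run, $x_k$ is determined by $z_0,\dots,z_{k-1}$. The first two lemmas use only this fact and the inequality $F_k(x_{k+1})\le F_k(0)$.

**Lemma 1.** *In a free run with $\|\zeta\|\le G-2\tau$,*

$$\frac1T\sum_{k<T}\mathbb E\,[F_k(x_k)-F_k(x_{k+1})]\le\frac\Delta T+\frac{\rho^2dR}{\tau}.$$

*Proof.* Assumption 1 gives $\|x_k\|\le R$. The sum of the decreases equals

$$f(0)-F_{T-1}(x_T)+\sum_{k=1}^{T-1}(w_k-w_{k-1})^\top x_k ,$$

and $f(0)-F_{T-1}(x_T)\le\Delta$. Since $z_k$ is centered and independent of $x_k$,

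$$\mathbb E\,(w_k-w_{k-1})^\top x_k=-\mathbb E\,(1-\beta_k)w_{k-1}^\top x_k\le\frac R\tau\,\mathbb E\,(1-\beta_k)\|w_{k-1}\|^2 .$$

Summing $\mathbb E\|w_k\|^2\le\mathbb E\beta_k\|w_{k-1}\|^2+\rho^2d$ gives $\sum_k\mathbb E(1-\beta_k)\|w_{k-1}\|^2\le T\rho^2d$. ∎

Algorithm 1 is the run from $\zeta=\xi-w_K$, stopped at time $K$. This starting vector depends on the walk, but only weakly.

**Lemma 2.** *Let $\mathcal B_k$ be events determined by $(\zeta,z_0,\dots,z_k)$. Suppose that $T^{-1}\sum_{k<T}\mathbb P(\mathcal B_k)\le\delta/6$ in every free run with $\|\zeta\|\le G-2\tau$. Then $\mathbb P(\mathcal B_K)\le\delta$ when $\zeta=\xi-w_K$.*

*Proof.* By Gaussian concentration, $\|\xi\|\le\sigma(\sqrt d+\ell)$ except with probability at most $e^{-\ell^2/2}=\delta/4$. This bound implies $\|\zeta\|\le G-2\tau$.

Let $\pi$ be the density of $\xi$, and condition on $K$ and the walk. Since $\|w_K\|\le\sigma/(2\ell)$,

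$$\log\frac{\pi(\xi)}{\pi(\xi-w_K)}=\frac{\|w_K\|^2-2\xi^\top w_K}{2\sigma^2}\le1$$

except with probability at most $\delta/4$.

The conditional density of $\zeta$ is $\pi(\zeta+w_K)$. Outside the two exceptional events, it is at most $e\,\pi(\zeta)\mathbf 1\{\|\zeta\|\le G-2\tau\}$, which depends on neither $K$ nor the walk. Fubini's theorem gives $\mathbb P(\mathcal B_K)\le\delta/2+e\delta/6<\delta$. ∎

Assume $M_0\le L$ and put $\bar M=\gamma_1L$. A step with $M\ge L$ is accepted, so $M\le\bar M$ throughout. Define

$$D_k=-\min_s\Big\{\nabla F_k(x_k)^\top s+\tfrac12s^\top\nabla^2f(x_k)s+\tfrac{\bar M}6\|s\|^3\Big\}\ge0 .$$

The optimal model decrease is nonincreasing in $M$. Therefore

$$F_k(x_k)-F_k(x_{k+1})\ge\eta_1D_k. \tag{3}$$

**Lemma 3.** *Let $\mu>0$ and $\rho=2\mu^2/\bar M$. In a free run,*

$$\mathbb P\big(\lambda_{\min}(\nabla^2f(x_k))<\mu\big)\le6\bar M^2\mu^{-3}\,\mathbb ED_k .$$

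*Proof.* Condition on $z_0,\dots,z_{k-1}$, and suppose that a unit vector $v$ satisfies $v^\top\nabla^2f(x_k)v<\mu$. The symmetric variable $Z=v^\top z_k$ has $\mathbb EZ^2=1/3$ and $\mathbb EZ^4\le1/3$. Hölder's inequality gives $\mathbb E|Z|\ge1/3$.

The number $v^\top\nabla F_k(x_k)$ is a constant plus $\rho Z$, so its absolute value has mean at least $\rho/3$. Testing $s=\pm\mu v/(2\bar M)$ shows that the conditional mean of $D_k$ is at least

$$\Big(\frac13-\frac18-\frac1{48}\Big)\frac{\mu^3}{\bar M^2}\ge\frac{\mu^3}{6\bar M^2}.\qquad∎$$

### 2.2 Local Convergence

**Lemma 4.** *Suppose that $\nabla^2F(x_K)\succeq\mu I$ and $D_K\le\mu^3/(36\bar M^2)$. Then the Newton iterates $x_{K+j}$ converge to a local minimizer. The Hessian is at least $\frac\mu2I$ at all these points and at their limit, and*

$$\|\nabla F(x_{K+j})\|\le(\mu^2/\bar M)\,4^{-2^j}\qquad(j\ge1).$$

*Proof.* Write $g=\nabla F(x_K)$, $H=\nabla^2F(x_K)$, $\nu^2=g^\top H^{-1}g$ and $\nu_0=\mu^{3/2}/(4\bar M)$. If $\nu>\nu_0$, the step $-(\nu_0/\nu)H^{-1}g$ shows that $D_K\ge\frac{11}{24}\nu_0^2>\mu^3/(36\bar M^2)$. Hence $\nu\le\nu_0$, and $\|H^{-1}g\|\le\mu/(4\bar M)$.

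Let $t_j$ be the length of the Newton step at $x_{K+j}$, let $\mu_j$ be the least Hessian eigenvalue there, and put $h_j=\bar Mt_j/\mu_j$. Then $h_0\le1/4$, and

$$\mu_{j+1}\ge(1-h_j)\mu_j,\qquad\|\nabla F(x_{K+j+1})\|\le\bar Mt_j^2/2.$$

By induction, $t_{j+1}\le\frac23h_jt_j$ and $h_{j+1}\le h_j^2$. Thus $t_j\le(\mu/\bar M)4^{-2^j}$ and $\sum_jt_j\le0.3\mu/\bar M$. The claims follow. ∎

**Theorem 1.** *Let $q=3$ and $M_0\le L$, and suppose that Assumption 1, (1) and (2) hold. Choose*

$$\mu=\frac{\eta_1\delta\tau}{2016\,dR},\qquad\rho=\frac{2\mu^2}{\bar M},\qquad T=\Big\lceil\frac{504\,\bar M^2\Delta}{\eta_1\delta\mu^3}\Big\rceil=O\big(d^3\ell^3\delta^{-4}N\big).$$

*With probability at least $1-\delta$, Algorithm 1 converges to a nondegenerate local minimizer of $F$ and, for every $\varepsilon\le\sigma$, finds an $\varepsilon$-critical point within $T+O(\log\log(4\sigma/\varepsilon))$ iterations. It solves at most $2T+\log_{\gamma_1}(\bar M/M_0)$ cubic subproblems.*

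*Proof.* By (1), $\mu\le\sigma/R\le LR$. Hence $\rho\le2\mu R\le\tau/d$ and $\mu^2/\bar M\le\sigma$.

Let $\mathcal B_k$ be the event that $\lambda_{\min}(\nabla^2f(x_k))<\mu$ or $D_k>\mu^3/(36\bar M^2)$. Lemma 3, Markov's inequality, (3) and Lemma 1 give

$$\frac1T\sum_{k<T}\mathbb P(\mathcal B_k)\le\frac{42\bar M^2}{\eta_1\mu^3}\Big(\frac\Delta T+\frac{4\mu^4dR}{\bar M^2\tau}\Big)\le\frac\delta6$$

in every free run with $\|\zeta\|\le G-2\tau$. Since $F_K=F$, Lemmas 2 and 4 prove the convergence claims.

Each rejection multiplies $M$ by $\gamma_1$, and each outer iteration divides it by at most $\gamma_1$. This gives the number of subproblems. ∎

**Remark 1.** For $L=\Delta=R=1$, CR finds a point with gradient norm at most $\sigma$ in $O(\sigma^{-3/2})$ iterations [14]. The bound $\sigma^{-3}$ in Theorem 1 is the square of this. The next section shows that the larger exponent is necessary.

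## 3 A Lower Bound for All Randomized Algorithms

A *local oracle* returns information that depends only on the germ of $F$ at the query point, for example all its derivatives. We count the output of an algorithm as a query.

Fix $q\ge2$. In this section, $n$ is an integer that is sufficiently large in terms of $q$, and

$$\theta=1/n,\qquad m=3n,\qquad\vartheta=n^{-6},\qquad\gamma=n^{-8}.$$

Constants $C$ and $C_l$ do not depend on $n$.

### 3.1 The Hard Function

**Profiles.** Fix a smooth convex function $\chi_1$ with $\chi_1(t)=0$ for $t\le0$ and $\chi_1(t)=t-\frac12$ for $t\ge1$. Put $\chi(t)=\theta\chi_1(t/\theta)$.

Fix also a smooth nondecreasing function $\varphi$ that vanishes on $(-\infty,-1]$, is convex on $(-\infty,\frac32]$, and is constant on $[2,\infty)$. We require $\varphi(0)\ge1$, and $\varphi''\ge1$ on $[0,\frac32]$.

Let $\tilde t=(t-1-2\theta)/\theta$ and $t_*=1+3\theta+\theta^2$. Let $\omega$ be a rescaled copy of a fixed smooth cutoff with values in $[0,1]$, equal to $1$ for $t\le t_*$ and to $0$ for $t\ge t_*+\theta^2$. Define

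$$
\begin{aligned}
a(t)&=1-\chi(t)+\chi(t-1),\\
c(t)&=\chi(\tilde t)-\chi(\tilde t-1),\\
b(t)&=\omega(t)\,[\chi(t)+\chi(\tilde t-1)]+\theta\varphi(t).
\end{aligned}
$$

The function $a$ decreases from $1$ to $0$ on $[0,1+\theta]$. The function $c$ increases from $0$ to $1$ on $[1+2\theta,t_*]$. In particular, their closed supports are disjoint. For $t\le0$ we have $b=\theta\varphi$.

**Lemma 5.** *We have $0\le b\le1+C\theta$. For all $A_1,A_2\in[-1,0]$,*

$$(A_1a+A_2c-b)''\le-\theta\quad\text{on }[0,t_*].$$

*Proof.* On the support of $\omega$ we have $\chi(t)\le1+4\theta$ and $\chi(\tilde t-1)\le2\theta$. This bounds $b$. On $[0,t_*]$, the function $A_1a+A_2c-b$ equals

$$A_1-(1+A_1)\chi(t)+A_1\chi(t-1)+A_2\chi(\tilde t)-(1+A_2)\chi(\tilde t-1)-\theta\varphi(t).$$

Every term is concave, and $\varphi''\ge1$ there. ∎

For $y\in\mathbb R^m$, let $\bar y\in[-10,10)^m$ be its representative modulo $20\mathbb Z^m$, and put $|y|=\|\bar y\|$. We call $\bar y/|y|$ the *radial direction* at $y$.

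We write $a[y]=a(4-|y|)$, and likewise $b[y]$, $c[y]$ and $\varphi[y]$. These functions are smooth on $\mathbb R^m$, because they are constant for $|y|\le2$ and for $|y|\ge5$. In the latter region, $a=1$ and $b=c=\varphi=0$. The radial second derivative of $\varphi[y]$ is nonnegative when $|y|>4$.

**The guide.** Let $\iota=1/(40m)$. Let $\phi$ be a smooth even probability density supported in $[-\iota,\iota]$ with $\phi\le1/\iota$, obtained by rescaling a fixed density. There is a smooth, even, $20$-periodic function $g_1$ with $g_1''=-2+40\phi$ on $[-10,10]$. Since $|g_1'|\le20$, we may normalize it to take values in $[-200,0]$. Put

$$g(y)=\frac1{200m}\sum_{i=1}^mg_1(y_i)\in[-1,0].$$

If $|y|\ge1$ and $v$ is the radial direction at $y$, then

$$\partial_v^2g(y)=\frac1{200m}\Big(-2+40\sum_i\frac{\phi(\bar y_i)\bar y_i^2}{|y|^2}\Big)\le-\frac1{200m}\le-\frac\gamma\vartheta. \tag{4}$$

**The recursion.** The variables are split into *registers*

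$$u_0,\ y_1,u_1,\ \dots,\ y_n,u_n\in\mathbb R^m,$$

so that $d=3n(2n+1)$. The index of a register is its *level*. We define a function $H_j$ of the registers of level at most $j$. It depends on an ordered list of *keys* in $\mathbb R^m$, and its last key belongs to the register $u_j$.

At level $0$ there is one key $\kappa$, and $H_0=\vartheta g(u_0-\kappa)$.

At level $j\ge1$, take two functions $H^{(1)},H^{(2)}$ of level $j-1$. They use the same registers but separate lists of keys, ending in $\kappa^{(1)}$ and $\kappa^{(2)}$. With two new keys $\kappa$ and $\kappa^+$, put

$$
\begin{aligned}
H_j={}&a[y_j-\kappa]\,\Big(H^{(1)}+\vartheta2^j\varphi[u_{j-1}-\kappa^{(1)}]\,g(y_j-\kappa)\Big)\\
&+c[y_j-\kappa]\,\Big(H^{(2)}+\vartheta2^j\varphi[u_{j-1}-\kappa^{(2)}]\,g(u_j-\kappa^+)\Big)\\
&-E_{j-1}\,b[y_j-\kappa].
\end{aligned}\tag{5}
$$

The keys of $H_j$ are listed in the following order: those of $H^{(1)}$, then $\kappa$, then those of $H^{(2)}$, then $\kappa^+$. Thus $H_n$ has $J=3\cdot2^n-2$ keys.

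Here $E_j=(2+C_0\theta)^j$, where $C_0$ is a large absolute constant. If $H^{(1)},H^{(2)}\in[-E_{j-1},0]$, then Lemma 5 and $a+c\le1$ give

$$0\ge H_j\ge-E_{j-1}-C\vartheta2^j-(1+C\theta)E_{j-1}\ge-E_j .$$

By induction,

$$-E_j\le H_j\le0,\qquad 2^j\le E_j\le C2^j\qquad(0\le j\le n). \tag{6}$$

Informally, completing the first copy reveals $\kappa$. Moving $y_j$ to $\kappa$ replaces the first copy by the second, and completing the second copy reveals $\kappa^+$. Each level doubles the number of keys, while the range grows only by the factor $2+O(1/n)$. A fixed factor larger than $2$ would lose the sharp exponent.

**Lemma 6.** *Let $\kappa^+$ be the last key of $H_j$, and let $\lambda\ge0$. At every point with $|u_j-\kappa^+|>4$, there is a unit vector $v$, supported in a single register of some level $i\le j$, such that*

$$\partial_v^2\big(H_j-\lambda\varphi[u_j-\kappa^+]\big)\le-\gamma2^i .$$

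*Proof.* For $j=0$, take the radial direction and use (4) and the radial convexity of $\varphi$. For $j\ge1$, put $t=4-|y_j-\kappa|$ and consider three cases.

*Case 1: $t<0$.* Near the point,

$$H_j=H^{(1)}+\vartheta2^j\varphi[u_{j-1}-\kappa^{(1)}]\,g(y_j-\kappa)-\theta E_{j-1}\varphi[y_j-\kappa].$$

If $|u_{j-1}-\kappa^{(1)}|>4$, apply the induction hypothesis to $H^{(1)}$ with the multiplier $-\vartheta2^jg(y_j-\kappa)\ge0$. The remaining terms do not depend on the registers below level $j$.

Otherwise $\varphi[u_{j-1}-\kappa^{(1)}]\ge1$. Take the radial direction at $y_j-\kappa$. By (4), the middle term contributes at most $-\gamma2^j$. The last term contributes at most $0$.

*Case 2: $0\le t\le t_*$.* Take the radial direction at $y_j-\kappa$. By (6), Lemma 5 applies with $A_i=H^{(i)}/E_{j-1}$. So the terms of (5) without a displayed factor $g$ contribute at most $-\theta E_{j-1}\le-2^j/(2n)$.

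For $l\le2$, the derivatives of $a$, $c$ and $g$ of order $l$ are $O(n^{2l})$. Hence the other two terms contribute at most $C\vartheta2^jn^4=C2^j/n^2$. The total is at most $-\gamma2^j$.

*Case 3: $t>t_*$.* Near the point,

$$H_j=H^{(2)}+\vartheta2^j\varphi[u_{j-1}-\kappa^{(2)}]\,g(u_j-\kappa^+)-E_{j-1}b[y_j-\kappa].$$

If $|u_{j-1}-\kappa^{(2)}|>4$, apply the induction hypothesis to $H^{(2)}$ as in Case 1. Otherwise take the radial direction at $u_j-\kappa^+$. The middle term contributes at most $-\gamma2^j$, and $-\lambda\varphi[u_j-\kappa^+]$ contributes at most $0$. ∎

**Rescaling and confinement.** Put $r_j=2^{j/q}$. Write $x=(x^\alpha)_\alpha$, where $\alpha$ runs over the registers and $j(\alpha)$ denotes the level. For a parameter $\varrho\ge n^{13}2^{n/q}$, define

$$h(x)=H_n\big((x^\alpha/r_{j(\alpha)})_\alpha\big),$$

$$\hat f(x)=h(x)+\frac\gamma4\sum_\alpha\frac{2^{j(\alpha)}}{r_{j(\alpha)}^2}\|x^\alpha\|^2+\varrho^q\chi_1\Big(\frac{\|x\|}\varrho-1\Big).$$

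Denote the keys, in order, by $\kappa_1,\dots,\kappa_J$. We say that $x$ *touches* a key $\kappa_i$ belonging to register $\alpha$ if $|x^\alpha/r_{j(\alpha)}-\kappa_i|\le5$.

**Lemma 7.** *Let $\hat G=\varrho n^{-10}$. For every choice of keys, $\hat f$ is $C^\infty$ and has the following properties.*

1. *$\nabla^p\hat f$ is Hölder continuous with exponent $q-p$ and constant at most $n^{3q+2}$.*
2. *$\hat f\ge-E_n$ and $\hat f(0)\le0$. If $\|x\|\ge3\varrho$, then $\hat f(x)>\hat G\|x\|$.*
3. *If $\|x\|\ge\varrho$, then $\|\nabla\hat f(x)\|>2\hat G$.*
4. *If $\|x\|<\varrho$ and $x$ does not touch $\kappa_J$, then $\lambda_{\min}(\nabla^2\hat f(x))\le-\gamma/2$.*

The proof is in Appendix A.1.

### 3.2 The Query Bound

**Lemma 8.** *Let the keys be independent and uniform on $[-10,10)^m$. Consider a randomized algorithm with a local oracle for $\hat f$ plus a linear function that is independent of the keys. The probability that one of its first $J$ queries touches $\kappa_J$ is at most $9\cdot2^{-n}$.*

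*Proof.* Expand (5) completely into products. For $i\ge2$, every product that contains the guide $g(\cdot-\kappa_i)$ also contains $\varphi[\cdot-\kappa_{i-1}]$ or $c[\cdot-\kappa_{i-1}]$. For the two guides displayed in (5), this follows from the order of the keys. A level-zero key other than $\kappa_1$ is the first key of some copy $H^{(2)}$, and that copy is multiplied by the required factor $c$.

Define $h^{[t]}$ by deleting all products that contain a guide with key $\kappa_i$, $i>t$, and by replacing the profiles $a,b,c,\varphi$ centered at these keys with $1,0,0,0$. Then $h^{[t]}$ depends only on $\kappa_1,\dots,\kappa_t$. By the preceding paragraph, $h=h^{[t]}$ near any point that touches none of $\kappa_t,\dots,\kappa_J$.

Fix the linear function and the algorithm's random seed. Simulate the algorithm, answering its $t$-th query with $h^{[t]}$ in place of $h$. The $t$-th simulated query depends only on $\kappa_1,\dots,\kappa_{t-1}$. It therefore touches a given $\kappa_i$, $i\ge t$, with probability at most $2^{-m}$, the relative volume of $[-5,5]^m$ in $[-10,10)^m$.

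Except with probability $J^22^{-m}\le9\cdot2^{-n}$, no such event occurs for $t\le i\le J$. In that case the simulated and actual runs agree by induction, and none of the first $J$ queries touches $\kappa_J$. ∎

**Theorem 2.** *For each $q>2$ there are constants $C_q$ and $N_q$ with the following property. Let $L,\Delta,R,\sigma$ satisfy (1) with $N\ge N_q$. There is a dimension $d=O(\log^2N)$ such that, for every randomized algorithm with a local oracle, some $f\in C^\infty(\mathbb R^d)$ satisfies Assumption 1 with $G=\sigma d$ and*

$$\mathbb P\Big(\text{one of the first }\frac N{(\log N)^{C_q}}\text{ queries is }\sigma\text{-critical for }f_\xi\Big)\le\frac1{10}.$$

*This holds even if the algorithm is told $\xi$. It also holds with $\xi=0$.*

*Proof.* Put $c_1=17+2(3q+19)/(q-2)$ and $c_2=c_1+20q+2$. Let $n$ be the largest integer with $2^nn^{c_2}\le N$. Then $J\ge2^n\ge N/(\log N)^{C_q}$ and $d=3n(2n+1)\le n^3$.

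Set $f(x)=A\hat f(x/B)$, where $A,B,\varrho$ are determined by

$$\frac A{B^2}=\frac{n^{17}\sigma}R,\qquad\frac{A\,n^{3q+2}}{B^q}=L,\qquad\varrho B=\frac R{n^4}. \tag{7}$$

The first two equations give $A=n^{c_1}\Delta/N$. The value of $\varrho$ is admissible, because $\Delta\le LR^q$ implies

$$\varrho^q=\frac{LR^q}{A\,n^{7q+2}}\ge\frac N{n^{c_1+7q+2}}\ge n^{13q}2^n .$$

Moreover, $A\hat G/B=\sigma n^3\ge\sigma d$.

We check Assumption 1. Its first part follows from Lemma 7(1) and (7). Let $\|\zeta\|\le\sigma d$. By Lemma 7(2), the level set $\{f_\zeta\le f(0)\}$ lies in the ball of radius $3\varrho B\le R$, and

$$f(0)-\inf f_\zeta\le AE_n+3\varrho B\sigma d\le Cn^{c_1-c_2}\Delta+3\sigma R/n\le\Delta .$$

Now suppose that $\|\xi\|\le\sigma d$. If $\|x\|\ge\varrho B$, then Lemma 7(3) gives $\|\nabla f_\xi(x)\|>\sigma$. If $\|x\|<\varrho B$ and $x/B$ does not touch $\kappa_J$, then Lemma 7(4) gives

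$$\lambda_{\min}(\nabla^2f_\xi(x))\le-\frac{A\gamma}{2B^2}=-\frac{n^9\sigma}{2R}<-\frac\sigma R .$$

Thus $x/B$ touches $\kappa_J$ whenever $x$ is $\sigma$-critical.

By Markov's inequality, $\mathbb P(\|\xi\|>\sigma d)\le1/d$. By Lemma 8, the success probability averaged over the keys is at most $9\cdot2^{-n}+1/d\le1/10$. Some fixed choice of keys therefore satisfies this bound. ∎

**Remark 2.** For fixed $\delta$ and large $N$, the value $G=\sigma d$ satisfies (2). So for $q=3$, Theorems 1 and 2 apply to the same class of functions, and their bounds differ by a power of $\log N$.

Taking $L=\Delta=R=1$ and $\xi=0$ gives a worst-case consequence. The rate $T^{-1/3}$ proved for ARCm in [10] is optimal up to logarithms among all randomized algorithms, already in dimension $O(\log^2T)$.

## 4 Other Orders of Smoothness

The exponent $q/(q-2)$ diverges as $q$ decreases to $2$. At the endpoint, no polynomial bound exists.

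**Corollary 1.** *Let $q=2$ and $L=\Delta=R=1$. For large $n$, let $d=3n(2n+1)$ and $\sigma=n^{-25}\ge d^{-13}$. For every randomized algorithm with a local oracle, some $f\in C^\infty(\mathbb R^d)$ satisfies Assumption 1 with $G=\sigma d$, and the algorithm finds a $\sigma$-critical point of $f_\xi$ within $2^n$ queries with probability at most $1/10$.*

*Proof.* Take $\varrho=n^{13}2^{n/2}$, $B=n^{-4}/\varrho$ and $A=n^{-8}B^2$. Then (7) holds and $AE_n\le Cn^{-42}$. The rest of the proof of Theorem 2 is unchanged. ∎

For $q>2$ we use regularized Taylor models, as in [4]. Let $S_r(F,x)$ be a global minimizer over $\|s\|\le r$ of

$$\sum_{i=0}^p\frac1{i!}\nabla^iF(x)[s]^i+L\|s\|^q .$$

By Assumption 1, this model lies between $F(x+s)$ and $F(x+s)+2L\|s\|^q$. We modify Algorithm 1 in two places.

- In Step 2, let $x_{k+1}$ be whichever of $0$ and $x_k+S_r(F_k,x_k)$ has the smaller value of $F_k$.
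- In Step 3, iterate $x\mapsto x+S_{r/2}(F,x)$.

**Theorem 3.** *Let $q>2$, and suppose that Assumption 1, (1) and (2) hold. There are parameters $r,\rho$ and $T\le(2d/\delta)^{C_q}N$ such that, with probability at least $1-\delta$, the modified algorithm converges to a nondegenerate local minimizer of $F$ and, for every $\varepsilon\le\sigma$, finds an $\varepsilon$-critical point within*

$$T+O_q(\log\log(4\sigma/\varepsilon))$$

*iterations. Each iteration makes $O(1)$ calls to an oracle of order $p$.*

The proof is in Appendix A.2. For $q>3$, we do not claim that the subproblems can be solved in polynomial time.

## 5 Conclusion and Future Works

Under Gaussian linear perturbations and in the range (1), the oracle cost of reaching superlinear convergence is $\Delta L^{2/(q-2)}(R/\sigma)^{q/(q-2)}$, up to logarithms and a polynomial in the dimension. For Lipschitz Hessians, a modification of ARCm attains this cost, and no choice of momentum, regularization or higher derivatives improves the exponent.

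Three questions remain open here: the optimal dependence on $d$ and $\delta$, the optimal exponent in each fixed dimension, and the analogous bounds for perturbations of the data in nonconvex regression models.

## References

[1] D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Ann. Probab.*, 1983.

[2] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, A. Sekhari and K. Sridharan. Second-order information in non-convex stochastic optimization: power and limitations. *COLT*, 2020.

[3] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.

[4] E. Birgin, J. Gardenghi, J. Martínez, S. Santos and Ph. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. *Math. Program.*, 2017.

[5] P. Bürgisser and F. Cucker. On a problem posed by Steve Smale. *Ann. of Math.*, 2011.

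[6] Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[7] C. Cartis, N. Gould and Ph. Toint. Adaptive cubic regularisation methods for unconstrained optimization. Part I. *Math. Program.*, 2011.

[8] C. Cartis, N. Gould and Ph. Toint. Complexity bounds for second-order optimality in unconstrained optimization. *J. Complexity*, 2012.

[9] D. Cortild and C. Cartis. From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282, 2026.

[10] Y. Gao and M. K. Ng. A momentum accelerated adaptive cubic regularization method for nonconvex optimization. arXiv:2210.05987, 2022.

[11] F. Goyens and C. Royer. Riemannian trust-region methods for strict saddle functions with complexity guarantees. arXiv:2402.07614, 2024.

[12] A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. arXiv:2310.09157, 2023.

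[13] V. Klee and G. Minty. How good is the simplex algorithm? In *Inequalities III*, 1972.

[14] Yu. Nesterov and B. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.*, 2006.

[15] S. Paternain, A. Mokhtari and A. Ribeiro. A Newton-based method for nonconvex optimization with fast evasion of saddle points. *SIAM J. Optim.*, 2019.

[16] D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM*, 2004.

[17] S. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.*, 1993.

[18] Z. Wang, Y. Zhou, Y. Liang and G. Lan. Cubic regularization with momentum for nonconvex optimization. arXiv:1810.03763, 2018.

## A Some Technical Proofs

### A.1 Proof for Lemma 7

*Derivative bounds.* For $l\ge1$, the derivatives of order $l$ of $a[\cdot]$, $b[\cdot]$, $c[\cdot]$, $\varphi[\cdot]$ and $g$ have norm at most $C_ln^{2l}$. Indeed, the shortest length scale in the profiles is $\theta^2$, and the derivatives of the Euclidean norm on $\{\|y\|\ge2\}$ are bounded independently of the dimension. The higher derivative tensors of $g$ are diagonal, and $\iota^{-1}=O(n)$.

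Expand (5) along its binary recursion tree. A node of level $i$ contributes at most three products, each with the following properties:

- Its coefficient has size at most $C2^i$.
- It has at most $n+3$ factors. One is bounded by $C$ in absolute value, and the others by $1$.
- It depends only on registers of level at least $i-1$.

Because $a$ and $c$ have disjoint closed supports, at most one node of each level contributes near any given point. Let $h_i$ be the sum of all level-$i$ products in $h$. The product rule and $r_{i-1}\ge r_i/\sqrt2$ give

$$\|\nabla^lh_i\|\le C_l\,2^i(n^3/r_i)^l. \tag{8}$$

A register $\alpha$ of level $j$ occurs only in the $h_i$ with $i\le j+1$. Therefore

$$\|\nabla_{x^\alpha}h\|\le C2^jn^3/r_j. \tag{9}$$

*Part 1.* A function bounded by $B_0$ and Lipschitz with constant $B_1$ is Hölder with exponent $\nu\in(0,1]$ and constant $2B_0^{1-\nu}B_1^\nu$. Apply this to $\nabla^ph_i$ with $\nu=q-p$. By (8), its Hölder constant is at most $C2^i(n^3/r_i)^q=Cn^{3q}$. Summing over $i$ gives $Cn^{3q+1}$.

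The quadratic term of $\hat f$ contributes $0$ if $q>2$, and $\gamma/2$ if $q=2$. The function $\chi_1(\|x\|-1)$ has bounded derivatives of every positive order, so by scaling the last term contributes at most $C$.

*Part 2.* The first two claims follow from (6). If $\|x\|\ge3\varrho$, the last term of $\hat f$ is at least $\varrho^{q-1}\|x\|/2$. One half of this quantity exceeds $E_n$, and the other half exceeds $\hat G\|x\|$.

*Part 3.* There are at most $n^2$ registers, so some register $\alpha$, of level $j$, has $\|x^\alpha\|\ge\varrho/n$. Differentiate in the direction $x^\alpha/\|x^\alpha\|$. The last term of $\hat f$ has a nonnegative derivative. By (9), together with $r_j\le\varrho n^{-13}$ and $2^j\ge r_j^2$, the total derivative is at least

$$\frac{2^j}{r_j^2}\Big(\frac{\gamma\varrho}{2n}-Cn^3r_j\Big)\ge\frac{\varrho}{2n^9}-\frac{C\varrho}{n^{10}}>2\hat G .$$

*Part 4.* The last term of $\hat f$ vanishes near $x$. Take the direction $v$ from Lemma 6 with $j=n$ and $\lambda=0$. Since $v$ lies in one register of level $i$,

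$$\partial_v^2\hat f(x)\le-\frac{\gamma2^i}{r_i^2}+\frac{\gamma2^i}{2r_i^2}\le-\frac\gamma2.\qquad∎$$

### A.2 Proof for Theorem 3

Choose

$$\delta_0=\frac{\delta}{24d},\quad P=\frac{768\,d}{\delta_0^2\delta},\quad r^{q-2}=\frac{\tau}{P^2dLR},\quad\rho=PLr^{q-1},\quad T=\Big\lceil\frac\Delta{Lr^q}\Big\rceil .$$

Then $T=\lceil(4\ell P^2d)^{q/(q-2)}N\rceil$, which has the stated size. By (1), $r\le R$. Hence $\rho=\tau r/(PdR)\le\tau/d$, and Lemmas 1 and 2 apply.

In a free run with $\|\zeta\|\le G-2\tau$, condition on $z_0,\dots,z_{k-1}$. Regard

$$\psi_k(z)=\max_{\|s\|\le r}\,[F_k(x_k)-F_k(x_k+s)]$$

as a function of $z=z_k\in\mathbb R^d$. The expression in brackets is a fixed function of $s$ minus $\rho z^\top s$. Thus $\psi_k$ is nonnegative, convex and $\rho r$-Lipschitz. For almost every $z$, the maximizer $s^*$ is unique and $\nabla\psi_k(z)=-\rho s^*$.

The step decreases $F_k$ by at least $\psi_k(z_k)-2Lr^q$. Since $\rho^2dR/\tau=Lr^q$, Lemma 1 gives

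$$\frac1T\sum_{k<T}\mathbb E\psi_k\le4Lr^q=\frac{4\rho r}P. \tag{10}$$

*The minimizer is usually interior.* A nonnegative convex function $\psi$ of one variable satisfies $\int_{-1}^1\psi\ge|\psi'(t)|\delta_0^2/2$ at every point of differentiability with $|t|\le1-\delta_0$. Apply this in each coordinate. The event $\|z_k\|_\infty>1-\delta_0$ has probability at most $d\delta_0$, so Markov's inequality gives

$$\mathbb P(\|s^*\|>r/4)\le\frac\delta{24}+\frac{16\,d\,\mathbb E\psi_k}{\delta_0^2\rho r}. \tag{11}$$

*The minimizer usually has quadratic growth.* We use the Hardy–Littlewood inequality in the following form. For a finite positive measure $\nu$ on $\mathbb R$, the set of $t$ with $\sup_{v>0}\nu([t-v,t+v])/v>\Lambda$ has length at most $4\nu(\mathbb R)/\Lambda$.

Along a coordinate line, the second derivative of $\psi_k$ is a positive measure of mass at most $2\rho r$. Take $\Lambda=4\rho r/\delta_0$. Except with probability at most $d\delta_0=\delta/24$, for all $i$ and all $v\in\mathbb R$,

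$$\psi_k(z_k+ve_i)\le\psi_k(z_k)-\rho s_i^*v+\Lambda v^2/2 .$$

For $\|s\|\le r$, the definition of $\psi_k$ then gives

$$F_k(x_k+s)-F_k(x_k+s^*)\ge\rho v(s_i^*-s_i)-\Lambda v^2/2 .$$

Maximizing over $v$ and averaging over $i$, we obtain

$$F_k(x_k+s)-F_k(x_k+s^*)\ge\frac{\delta_0\rho}{8dr}\|s-s^*\|^2\ge32Lr^{q-2}\|s-s^*\|^2. \tag{12}$$

Let $\mathcal B_k$ be the event that $\|s^*\|>r/4$ or that (12) fails. By (10) and (11), its average probability is at most $\delta/12+64d/(\delta_0^2P)=\delta/6$. By Lemma 2, with probability at least $1-\delta$ both properties hold for $F_K=F$. In that case $x^*=x_K+s^*$ is a nondegenerate local minimizer of $F$.

*The local phase.* Put $t_j=\|x_{K+j}-x^*\|$, and suppose that $t_j\le r/4$, as is the case for $j=0$. Then the step to $x^*$ is feasible, and the next iterate lies within distance $r$ of $x_K$. The model bounds and (12) give

$$32Lr^{q-2}t_{j+1}^2\le F(x_{K+j+1})-F(x^*)\le2Lt_j^q .$$

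Thus $t_{j+1}/r\le\frac14(t_j/r)^{q/2}$, and by induction $t_j\le r\,4^{-(q/2)^j}$.

The step has length at most $\frac54t_j<r/2$, so it is an interior minimizer of the model. Its first- and second-order optimality conditions and Taylor's theorem give

$$\|\nabla F(x_{K+j+1})\|\le C_qLt_j^{q-1},\qquad\nabla^2F(x_{K+j+1})\succeq-C_qLt_j^{q-2}I .$$

Finally, $Lr^{q-2}\le\sigma/R$ and $Lr^{q-1}\le\sigma$. The iterate is therefore $\varepsilon$-critical after $O_q(\log\log(4\sigma/\varepsilon))$ local steps. ∎
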